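# Exponentially small radius of uniqueness for the discretized inverse gravimetry problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Sabari (2018) applied a frozen steepest descent method to the collocation system of inverse gravimetry on a square. We determine how large a neighbourhood of the initial guess any convergence theory for this system can cover. Let $L$ be the side of the square, $h$ the mesh size and $H\le L$ the depth of a flat initial guess, with $H/h$ above an absolute constant. The radius of uniqueness in the maximum norm lies between $\frac1{17}He^{-\sqrt2\pi H/h}$ and $CHe^{-cH/h}$, where $c,C>0$ are absolute. There are pairs of depth profiles with exactly the same data at every maximum-norm distance from twice this upper bound to nearly $H/2$. On a fixed square the range invariance constant therefore grows exponentially in $1/h$, and the radius is also exponentially small at every positive analytic initial guess. For the periodic system at a flat guess, in contrast, the radius is of order $h$. An explicit certificate shows that the $35\times35$ system of George and Sabari is not injective within their depth bounds.

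*MSC:* 47A52, 65J15, 86A22

*Keywords:* Nonlinear ill-posed problem; Inverse gravimetry; Range invariance; Collocation; Non-uniqueness

## 1. Introduction

Iterative methods for a nonlinear ill-posed equation

$$F(u)=y \tag{1.1}$$

usually converge only locally, on a ball whose size depends on the nonlinearity of $F$. Building on [2], George and Sabari [1] analysed the frozen regularized steepest descent method

$$u^{(n+1)}=u^{(n)}-\beta\big[F'(u_0)^*(F(u^{(n)})-y^\delta)+\alpha(u^{(n)}-u_0)\big], \tag{1.2}$$

where $u^{(0)}=u_0$ is the initial guess and $\|y-y^\delta\|\le\delta$. Their main results assume a range invariance condition with a constant $k_0$, and require a solution within distance $1/(2k_0)$ of $u_0$. Conditions of this type hold for several coefficient identification problems [3].

The test problem in [1] is the recovery of a buried interface from gravity data [4]. Let $\Omega=[0,L]^2$, $h=L/m$, $N=m^2$, and $x_k=hk$ for $k\in\{1,\dots,m\}^2$. The rectangle rule, collocated at the same nodes, gives $N$ equations for $N$ positive depths:

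$$F(u)_k:=-h^2\sum_j\frac1{(|x_k-x_j|^2+u_j^2)^{1/2}}=y_k. \tag{1.3}$$

The computations in [1] use $m=35$, $h=1$, $u_0\equiv5$ and the bounds $1\le u\le10$.

Uniqueness theorems for the continuous problem can be found in [5]. Finitely many point masses are determined by their full exterior field [6, Theorem 7]. Alberti and Santacesaria [7] showed that, under injectivity assumptions, sufficiently many measurements determine a finite dimensional unknown. None of these results says that the $N$ measurements in (1.3) suffice.

Closer to our question, Kolotov et al. [8] gave degenerate and nondegenerate examples of *linear* systems in gravimetry. Vasin and Skurydina [9] studied finite nonlinear systems under the hypothesis that the derivative has nonnegative spectrum. Bozzini et al. [10] obtained sufficient conditions, by a perturbation argument, for the invertibility of kernel matrices with variable shape parameters; $F'(u)$ is such a matrix. Exponential instability examples [11] produce nearly equal data, but not equal data.

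In the present study we show that (1.3) loses uniqueness exponentially close to the initial guess. For $u_0\equiv H\le L$ and large $H/h$, the radius of uniqueness is $H\exp(-\Theta(H/h))$, uniformly in the width of the square (Theorem 3.3). Hence, for fixed $L$ and $H$, the radius $1/(2k_0)$ of [1] can be improved for this system only in the constant in the exponent, whatever method is used. Ill-conditioning alone does not explain this. The periodic system is also exponentially ill-conditioned, yet its radius is of order $h$ (Theorem 4.3).

Section 2 gives criteria for uniqueness and non-uniqueness, and Section 3 proves the main result. Section 4 treats error bounds, analytic initial guesses and the periodic system. The grid of [1] is considered in Section 5.

## 2. Local analysis of system (1.3)

We equip $\mathbb R^N$ with the norm $\|v\|=h(\sum v_k^2)^{1/2}$ and write $a\cdot v=\sum a_kv_k$. Let $Q_r(u)=\{v:\|v-u\|_\infty\le r\}$. The *radius of uniqueness* at $u_0$ is

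$$R(u_0)=\sup\{r<\min_ju_{0,j}:\ F\text{ is injective on }Q_r(u_0)\}.$$

With the Poisson kernel $P(x,t)=\dfrac{t}{2\pi(|x|^2+t^2)^{3/2}}$, we have $F'(u)_{kj}=2\pi h^2P(x_k-x_j,u_j)$.

Except in Section 4.1, we take $u_0\equiv H$ and put $A=F'(u_0)$. This matrix is invertible by Lemma 2.2, so the range invariance condition of [1] takes the following form.

**Assumption 2.1.** For all $u\in Q_{H/2}(u_0)$,
$$\|A^{-1}(F'(u)-A)\|\le k_0\|u-u_0\|.$$

Below, $k_0$ is the least such constant. Enlarging the domain can only increase it.

**Lemma 2.2.** *Let $h\le H$. Then $A$ is symmetric positive definite, and for $u\in Q_{H/2}(u_0)$,*

$$\|A^{-1}(F'(u)-A)\|\le17\,e^{\sqrt2\pi H/h}\,\|u-u_0\|_\infty/H. \tag{2.1}$$

**Proof.** By Poisson summation, for $\xi\in[-\pi,\pi]^2$,

$$h^2\sum_{k\in\mathbb Z^2}P(hk,t)e^{-ik\cdot\xi}=\sum_{l\in\mathbb Z^2}e^{-t|\xi+2\pi l|/h}=:\sigma(\xi,t). \tag{2.2}$$

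Thus $A$ is a finite section of the Toeplitz operator with symbol $2\pi\sigma(\cdot,H)$. It follows that $A\ge2\pi e^{-\sqrt2\pi H/h}I$ and $\|A\|\le2\pi\sigma(0,H)\le1.01\cdot2\pi$.

For $|t-H|\le H/2$ we have $|\partial_tP(x,t)|\le2P(x,t)/t\le16P(x,H)/H$. So each entry of $F'(u)-A$ is bounded in modulus by $16A_{kj}\|u-u_0\|_\infty/H$, which gives (2.1). □

The next lemma is the classical argument that derives invariance of domain from Borsuk's theorem [12].

**Lemma 2.3.** *Let $T:Q_d(u^*)\to\mathbb R^N$ be continuous, and suppose that for some $a\in\mathbb R^N$,*

$$a\cdot\big(T(u^*+w)-T(u^*)\big)>0\quad\text{whenever }\|w\|_\infty=d. \tag{2.3}$$

*Then there are $u,v\in Q_d(u^*)$ with $\|u-v\|_\infty=d$ and $T(u)=T(v)$.*

**Proof.** For $\frac12\le\tau\le1$ put $T_\tau(w)=T(u^*+\tau w)-T(u^*-(1-\tau)w)$ on $Q_d(0)$. If the conclusion fails, no $T_\tau$ vanishes on the boundary, so the degree of $T_\tau$ at $0$ does not depend on $\tau$. For $\tau=\frac12$ the map is odd, and its degree is odd. For $\tau=1$ the boundary values lie in an open half-space by (2.3), and the degree is zero. This is a contradiction. □

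For $a\in\mathbb R^N$ define $f_a(x,t)=\sum_ka_kP(x_k-x,t)$. Then

$$a\cdot F(u)=\sum_j\gamma_j(u_j),\qquad\gamma_j'(t)=2\pi h^2f_a(x_j,t), \tag{2.4}$$

with $\gamma_j$ real analytic on $(0,\infty)$.

**Lemma 2.4.**

(a) *Suppose that for every $j$ there are $0<t_j<t_j'$ with $f_a(x_j,t_j)<0<f_a(x_j,t_j')$. Then there is $u^*$ with $t_j<u_j^*<t_j'$ at which $F'$ is singular. Every neighbourhood of $u^*$ contains two distinct points with the same image under $F$, and a point where $\det F'<0$.*

(b) *Let $u_0$ be any vector and let $0<3\rho\le r_0<\min_ju_{0,j}$. Suppose that $(t-u_{0,j})f_a(x_j,t)>0$ for all $j$ and $\rho\le|t-u_{0,j}|\le r_0$. Then $u^*$ can be taken in the interior of $Q_\rho(u_0)$, in such a way that (2.3) holds for $T=F$ and every $d\in[2\rho,r_0-\rho]$.*

**Proof.** (a) Let $u_j^*$ minimize $\gamma_j$ on $[t_j,t_j']$. It is an interior point, so $F'(u^*)^Ta=0$. It is a strict local minimizer because $\gamma_j$ is analytic and nonconstant. Hence (2.3) holds for $T=F$ and all small $d$, and Lemma 2.3 applies.

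For such $d$, the degree of $F$ on $Q_d(u^*)$ is zero at all values near $F(u^*)$. The function $\det F'$ is analytic and, by Lemma 2.2, not identically zero. So $F(Q_d(u^*))$ contains open sets arbitrarily near $F(u^*)$. By Sard's theorem they contain regular values. The signs of $\det F'$ at the preimages of such a value sum to zero, so one of them is negative.

(b) Take $t_j=u_{0,j}-\rho$ and $t'_j=u_{0,j}+\rho$. Then $u_j^*$ minimizes $\gamma_j$ on $[u_{0,j}-r_0,u_{0,j}+r_0]$, and $\gamma_j$ is strictly larger on the part of this interval outside $(t_j,t_j')$. If $\|w\|_\infty=d$, some coordinate of $u^*+w$ lies in that part. Now (2.3) follows from (2.4). □

## 3. Radius of uniqueness of system (1.3)

We shall construct a vector $a$ for which $f_a$ changes sign exponentially close to the depth $H$, below every point of $\Omega$. The proof uses separation and quantitative unique continuation, as is customary in quantitative Runge approximation [13].

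Points of $\mathbb R^3$ are written $(x,z)$, with $z$ the depth. The first step of the following lemma is a tensor product version of an estimate of Madych and Nelson [14].

**Lemma 3.1.** *For $r,\ell>0$ there are $c,C>0$, depending only on $r$ and $\ell$, with the following property. Consider a path of length at most $\ell$ that starts at $(x',0)$, where $x'\in\Omega$ and $\operatorname{dist}(x',\partial\Omega)\ge r$. Let $S$ be harmonic with $|S|\le1$ in the $r$-neighbourhood of the path. Suppose that, in the ball of radius $r$ about $(x',0)$, the function $S$ is even in $z$ and vanishes at the nodes $(x_k,0)$. Then $|S|\le Ce^{-c/h}$ at the end of the path.*

**Proof.** By Poisson's formula, $S(x'+\cdot\,,0)$ extends to a holomorphic function $\psi$ on the bidisc $|\zeta_1|,|\zeta_2|\le b:=r/10$, bounded by an absolute constant. Put $\eta=b/32$ and $n=\lfloor2\eta/h\rfloor$. We may assume $n\ge1$.

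Let $I_i$ denote polynomial interpolation in $\zeta_i$ at $n$ consecutive grid coordinates in $[-\eta,\eta]$. On $|\zeta_i|\le\eta$, Hermite's formula bounds the interpolation error by $C(2/31)^n$. On the same disc, the Lebesgue function is at most

$$\sum_{p=0}^{n-1}\frac{(2\eta/h)^{n-1}}{p!\,(n-1-p)!}=\frac{(4\eta/h)^{n-1}}{(n-1)!}\le e^{2n+2}.$$

Since $I_1I_2\psi=0$, we have $\psi=(\psi-I_1\psi)+I_1(\psi-I_2\psi)$. As $2e^2/31<\frac12$, this gives $|\psi|\le C2^{-n}$ for $|\zeta_1|,|\zeta_2|\le\eta$.

Because $S$ is harmonic and even in $z$,

$$S(x,z)=\sum_{p\ge0}\frac{(-1)^pz^{2p}}{(2p)!}\Delta_x^pS(x,0).$$

For $|x-x'|\le\eta/4$, Cauchy's estimates give $|\Delta_x^pS(x,0)|\le C2^{-n}\,2^p(2p)!\,(2/\eta)^{2p}$. Hence $|S|\le C2^{-n}$ in the ball of radius $\eta/4$ about $(x',0)$.

Finally we use the three-balls inequality for harmonic functions [15]: for concentric balls and an absolute $\vartheta\in(0,1)$,

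$$\sup_{B_{2s}}|S|\le C\big(\sup_{B_s}|S|\big)^{\vartheta}\big(\sup_{B_{4s}}|S|\big)^{1-\vartheta}.$$

Applying it with $s=\eta/4$, at most $4\ell/\eta+1$ times along the path, proves the lemma. □

**Theorem 3.2.** *There are absolute constants $0<c_1\le1\le C_1$ with the following property. If $H\le L$ and*

$$\rho:=C_1He^{-c_1H/h}\le H/6, \tag{3.1}$$

*then there is $a\in\mathbb R^N$ such that $(t-H)f_a(s,t)>0$ for all $s\in\Omega$ and $\rho\le|t-H|\le H/2$.*

**Proof.** By scaling we may take $H=1\le L$. Let $0<\rho\le1/6$ be arbitrary, and suppose that no such $a$ exists. We show that $\rho\le Ce^{-c/h}$ with absolute constants, which proves the theorem.

Put $K=\Omega\times[\frac12,\frac32]$ and $K_\rho=\{(s,t)\in K:|t-1|\ge\rho\}$. The vectors $\big(P(x_k-s,t)/(t-1)\big)_k$, for $(s,t)\in K_\rho$, form a compact set that cannot be strictly separated from $0$. So $0$ is a convex combination of them. This means that there is a finitely supported probability measure $\mu$ on $K_\rho$ for which

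$$V(x,z)=\int\frac{P(x-s,t-z)}{t-1}\,d\mu(s,t) \tag{3.2}$$

vanishes at all nodes $(x_k,0)$. The function $V$ is harmonic outside $K$. Define

$$U(x)=V(x,0),\qquad\omega(x)=\int P(x-s,1)\,d\mu,\qquad W(x,z)=\int P(x-s,2-z)\,d\mu,$$

and write $d_\Omega(x)=\operatorname{dist}(x,\Omega)$. The formula for $P$ gives

$$\omega(\tilde x)\le(1+|x-\tilde x|)^3\omega(x),\qquad\tfrac14\omega(x)\le W(x,z)\le2\omega(x)\quad(0\le z\le1). \tag{3.3}$$

It also gives $|V(x,z)|\le C\omega(x)/\rho$ when $|z|\le\frac54$ and $\operatorname{dist}((x,z),K)\ge\frac14$. In particular, $\Lambda:=\sup|U|/\omega$ is finite.

On the plane $z=1$ the factor $t-1$ in (3.2) cancels, and the integrand becomes $(2\pi)^{-1}(|x-s|^2+(t-1)^2)^{-3/2}$. Therefore

$$\omega(x)\le V(x,1)\le3\omega(x)\qquad\text{if }d_\Omega(x)\ge1. \tag{3.4}$$

*Step 1. Smallness of the even part.* Fix $\ell=48^2+1$ and put $S(x,z)=V(x,z)+V(x,-z)$. Consider the two sets

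$$\{d_\Omega(x)\le\ell,\ z=0\},\qquad\Sigma=\{d_\Omega(x)=1,\ 0\le z\le1\}.$$

Each of their points can be reached from some $(x',0)$, with $x'\in\Omega$ and $\operatorname{dist}(x',\partial\Omega)\ge\frac12$, by a horizontal segment followed by a vertical one. This path has length at most $\ell+2$. It stays at distance at least $\frac12$ from $K$ and from its mirror image in $z=0$. Lemma 3.1 with $r=\frac14$ and (3.3) give, on both sets,

$$|S(x,z)|\le\varepsilon\,\omega(x),\qquad\varepsilon:=Ce^{-c/h}/\rho. \tag{3.5}$$

In particular, $|U|\le\varepsilon\omega/2$ where $d_\Omega\le\ell$.

*Step 2. A bound on $\Sigma$.* Let $d_\Omega(x)=1$ and $0<z\le1$. By the semigroup property of $P$,

$$V(x,-z)=\int P(x-\tilde x,z)\,U(\tilde x)\,d\tilde x.$$

The region $d_\Omega(\tilde x)\le\ell$ contributes at most $\frac\varepsilon2W(x,1-z)\le\varepsilon\omega(x)$ in modulus.

In the remaining region, for $s\in\Omega$, both $|x-\tilde x|$ and $|\tilde x-s|$ are at least $\ell-1$, and one of them is at least $|x-s|/2$. Using $P(v,z)\le(2\pi)^{-1}|v|^{-3}$ and $|x-s|\ge1$, we obtain

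$$\int_{d_\Omega(\tilde x)>\ell}P(x-\tilde x,z)P(\tilde x-s,1)\,d\tilde x\le\frac{16}{\ell-1}\cdot\frac1{2\pi|x-s|^3}\le\frac1{48}P(x-s,1).$$

So this region contributes at most $\Lambda\omega(x)/48$. Since $V(x,z)=S(x,z)-V(x,-z)$, it follows from (3.5) that

$$|V|\le B\omega\ \text{ on }\Sigma,\qquad B:=2\varepsilon+\Lambda/48. \tag{3.6}$$

Comparing (3.6) with (3.4) at $z=1$ shows that $B\ge1$.

*Step 3. The maximum principle.* Let

$$D=\{z<1\}\setminus\{d_\Omega(x)\le1,\ 0\le z\le1\}.$$

The functions $V$ and $W$ are harmonic near $\overline D$ and tend to zero at infinity. The boundary of $D$ consists of $\{d_\Omega\le1,z=0\}$, $\Sigma$ and $\{d_\Omega\ge1,z=1\}$. By (3.3)–(3.6), we have $|V|\le3B\omega\le12BW$ there. Hence $|V|\le12BW$ on $\overline D$.

On the plane $z=0$ this gives $\Lambda\le24B$. Thus $B\le2\varepsilon+B/2$, and so $1\le B\le4\varepsilon$. By the definition of $\varepsilon$, we conclude that $\rho\le4Ce^{-c/h}$. □

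Note that (3.1) implies $h\le H$, and that it holds whenever $H/h$ exceeds an absolute constant. We can now state the main result.

**Theorem 3.3.** *Let $u_0\equiv H\le L$, and let $\rho$ satisfy (3.1).*

(a) *The radius of uniqueness satisfies*
$$\tfrac1{17}He^{-\sqrt2\pi H/h}\le R(u_0)\le C_1He^{-c_1H/h}.$$

(b) *For every $d\in[2\rho,H/2-\rho]$ there are $u,v\in Q_{d+\rho}(u_0)$ with*
$$F(u)=F(v),\qquad\|u-v\|_\infty=d.$$

(c) *The interior of $Q_\rho(u_0)$ contains a point where $F'$ is singular and a point where $\det F'<0$.*

(d) *The best constant in Assumption 2.1 satisfies*
$$\frac{e^{c_1H/h}}{C_1HL}\le k_0\le\frac{17\,e^{\sqrt2\pi H/h}}{Hh}.$$

**Proof.** If $r<\frac1{17}He^{-\sqrt2\pi H/h}$, then $u\mapsto u-A^{-1}F(u)$ has Lipschitz constant less than one on $Q_r(u_0)$, by (2.1). So $F$ is injective there.

The upper bound in (a), and parts (b) and (c), follow from Theorem 3.2 and Lemmas 2.3 and 2.4 with $r_0=H/2$.

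The upper bound in (d) follows from (2.1) and $\|\cdot\|_\infty\le\|\cdot\|/h$. At the singular point $u^*$ from (c), we have $\|A^{-1}(F'(u^*)-A)\|\ge1$ and $\|u^*-u_0\|\le L\rho$. This gives the lower bound. □

**Remark 3.4.**

1. By (c), $F'$ has a negative eigenvalue at some point exponentially close to $u_0$. The nonnegative spectrum hypothesis of [9] therefore cannot hold throughout $Q_\rho(u_0)$.
2. Up to column scaling, $F'(u)$ is the interpolation matrix of the functions $(|x-x_j|^2+u_j^2)^{-3/2}$. Lemma 2.2 is a perturbation argument of the kind used in [10]. Part (c) shows that, for this kernel on square grids, an exponentially small bound on the variation of the shape parameters is also necessary to guarantee invertibility.

## 4. Lower bounds for the error

The fixed points of (1.2) are the solutions of

$$A(F(u)-y^\delta)+\alpha(u-u_0)=0. \tag{4.1}$$

In [1] the solution of (4.1) is locally unique, attracts the iteration, and approximates the exact solution. For system (1.3), none of these properties extends to radius $3\rho$ uniformly in $\alpha$.

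**Theorem 4.1.** *Let the assumptions of Theorem 3.3 hold, and let $3\rho\le r\le H/2$.*

(a) *Every reconstruction map $\mathcal R:\mathbb R^N\to\mathbb R^N$ satisfies*
$$\sup_{u\in Q_r(u_0)}\|\mathcal R(F(u))-u\|_\infty\ge\frac{r-\rho}2 .$$

(b) *For every sufficiently small $\alpha>0$ there are $\hat u\in Q_r(u_0)$ and $y^\delta$, with $\|F(\hat u)-y^\delta\|^2\le\alpha$, such that (4.1) has two solutions in $Q_r(u_0)$ at maximum-norm distance $r-\rho$.*

(c) *There is $\hat u\in Q_\rho(u_0)$ with the following property. For $y^\delta=F(\hat u)$ and all small $\alpha>0$, the branch $u_\alpha\to\hat u$ of solutions of (4.1) consists of unstable fixed points of (1.2), for every $\beta>0$.*

**Proof.** Part (a) is Theorem 3.3(b) with $d=r-\rho$.

For (b), put $T(u)=AF(u)+\alpha(u-u_0)$. With $a$ and $u^*$ as in Lemma 2.4(b),

$$A^{-1}a\cdot\big(T(u^*+w)-T(u^*)\big)=a\cdot\big(F(u^*+w)-F(u^*)\big)+\alpha A^{-1}a\cdot w.$$

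By compactness, this is positive on $\|w\|_\infty=r-\rho$ for small $\alpha$. Lemma 2.3 gives two points $\hat u,v$ at distance $r-\rho$ with $T(\hat u)=T(v)$. Both solve (4.1) with $y^\delta=A^{-1}T(\hat u)$. Moreover, $y^\delta-F(\hat u)=\alpha A^{-1}(\hat u-u_0)=O(\alpha)$.

For (c), choose $\hat u$ with $\det F'(\hat u)<0$. The implicit function theorem gives $u_\alpha$, and $\det(AF'(u_\alpha)+\alpha I)<0$ for small $\alpha$. So the iteration matrix $I-\beta(AF'(u_\alpha)+\alpha I)$ has a real eigenvalue greater than one. □

### 4.1. Analytic initial guess

A curved analytic initial guess has the same limitation.

**Theorem 4.2.** *Fix $L$, and let $\phi$ be positive and real analytic in a neighbourhood of $\Omega$. Put $u_{0,j}=\phi(x_j)$. There are $c,C,r_0>0$, depending only on $L$ and $\phi$, such that the following holds whenever $\rho:=Ce^{-c/h}\le r_0/3$. We have $R(u_0)\le\rho$, and for every $d\in[2\rho,r_0-\rho]$ there are $u,v\in Q_{d+\rho}(u_0)$ with $F(u)=F(v)$ and $\|u-v\|_\infty=d$.*

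**Proof.** By the Cauchy–Kovalevskaya theorem there is a harmonic function $g$ near the graph of $\phi$, with $g=0$ and $\partial_zg=1$ on the graph. Choose an open square $\Omega'\supset\Omega$ and $r_0>0$ such that the closure of

$$\mathcal N=\{x\in\Omega',\ |z-\phi(x)|<2r_0\}$$

lies in $\{z>0\}$ and in the domain of $g$, and such that $\partial_zg\ge\frac12$ on it.

The Laplacian of $\int_{\phi(x)}^zg(x,t)\,dt$ does not depend on $z$. Subtracting a solution of a planar Poisson equation, we obtain a harmonic function $G$ on $\mathcal N$ with $\partial_zG=g$. Let $K=\{x\in\Omega,\ |z-\phi(x)|\le r_0\}$. Take $\chi\in C_c^\infty(\mathcal N)$ equal to one near $K$.

Suppose that, for some $0<\rho\le r_0/3$, no $a$ satisfies $(t-\phi(s))f_a(s,t)>0$ at all $(s,t)\in K$ with $|t-\phi(s)|\ge\rho$. As in Theorem 3.2, we obtain $\mu$, $V$ and $S$, with $t-\phi(s)$ in place of $t-1$ in (3.2). We have

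$$P(x-s,t-z)=-2\,\partial_t\frac1{4\pi|(x,z)-(s,t)|},$$

and $V(x,-z)$ is harmonic for $z>0$. Green's formula therefore gives

$$\int_{\mathbb R^3}S\,\Delta(\chi G)=2\int\frac{g(s,t)}{t-\phi(s)}\,d\mu\ge1. \tag{4.2}$$

The complement of $K$ and its mirror image is open and connected, and it contains the compact support of $\Delta(\chi G)$. So every point of this support is joined to the centre of $\Omega\times\{0\}$ by a path of bounded length that keeps a fixed distance from both sets. Near these paths $|S|\le C/\rho$. Lemma 3.1 then gives $|S|\le Ce^{-c/h}/\rho$ on the support, and (4.2) forces $\rho\le Ce^{-c/h}$.

After enlarging $C$, the required $a$ exists, and Lemmas 2.3 and 2.4 finish the proof. □

### 4.2. The periodic system

The proof of Theorem 3.2 uses points outside $\Omega$. We now show that the edge of the square is indeed responsible for the exponential law. Define the periodic system by

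$$F_{\rm per}(u)_k=2\pi h^2\sum_j\int_H^{u_j}\sum_{l\in\mathbb Z^2}P(x_k-x_j+Ll,t)\,dt.$$

Let $R_{\rm per}$ be its radius of uniqueness at $u_0\equiv H$.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, if $Ch\le H\le L$, then*

$$ch\le R_{\rm per}\le Ch,$$

*although the smallest eigenvalue of $F_{\rm per}'(u_0)$ is at most $Ce^{-2H/h}$.*

**Proof.** Let $\mathcal A(t)$ be the derivative of $F_{\rm per}$ at the constant vector $t$. Its eigenvectors are the discrete Fourier modes, and its eigenvalues are $2\pi\sigma(\xi,t)$ for $\xi\in\frac{2\pi}m\mathbb Z^2\cap(-\pi,\pi]^2$.

We use $|\xi+2\pi l|\ge|\xi|$ and $s^n\le2^nn!\,e^{s/2}$ in (2.2). For $t\ge h$ and $n\ge0$ this gives, with an absolute $C_0$,

$$\sigma(\xi,t)\ge e^{-t|\xi|/h},\qquad|\partial_t^n\sigma(\xi,t)|\le C_0\,n!\,(2/h)^ne^{-t|\xi|/h}. \tag{4.3}$$

*Lower bound.* We expand each column in a Taylor series, as in the Duffin–Eachus argument [16]:

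$$F_{\rm per}'(u)=\sum_{n\ge0}\frac1{n!}\mathcal A^{(n)}(H)\operatorname{diag}(u-u_0)^n .$$

By (4.3), for $u\in Q_{h/4}(u_0)$,

$$\|\mathcal A(H)^{-1}F'_{\rm per}(u)-I\|\le4C_0\|u-u_0\|_\infty/h .$$

Hence $R_{\rm per}\ge ch$.

*Upper bound.* Fix $\kappa$ with $4C_0e^{-\kappa/4}<0.3$, and assume $H/h\ge\max\{26,4\kappa+1\}$. Then $m\ge26$, so we can choose $\theta\in\frac{2\pi}m\mathbb Z\cap[\frac12,\frac34]$. For $0\le p\le4$, put

$$b_p=\exp\big(p\theta H/h-\theta\kappa p^2/2\big),\qquad t_p=H-p\kappa h,$$

and let $a_k=b_0-\sum_{p=1}^4b_p\cos(p\theta k_1)$. With $f_a$ formed from the periodized kernel,

$$h^2f_a(x_j,t)=b_0\,\sigma(0,t)-\sum_{p=1}^4b_p\,\sigma((p\theta,0),t)\cos(p\theta j_1).$$

By (4.3), the quantity $b_p\,\sigma((p\theta,0),t_q)$ lies between $1$ and $C_0$ times $e^{\theta\kappa q^2/2}e^{-\theta\kappa(p-q)^2/2}$. So at depth $t_q$ the amplitudes with $p\ne q$ sum to less than $0.3$ times the amplitude with $p=q$. In particular, $f_a(x_j,t_0)>0$.

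By the pigeonhole principle, for each $j$ there is $q\in\{1,\dots,4\}$ with $\cos(q\theta j_1)\ge\cos(2\pi/5)>0.3$. For this $q$ we have $f_a(x_j,t_q)<0$. Lemma 2.4(a), whose proof applies unchanged, gives $R_{\rm per}\le4\kappa h$.

The eigenvalue bound is (4.3) at $\xi=(4\theta,0)$. □

## 5. Numerical example

The constants in (3.1) are too poor to cover the computation in [1]. For that grid we give an explicit vector $a$, supported on thirteen nodes.

**Theorem 5.1.** *Let $m=35$ and $h=1$. Then $F$ is not injective on $\{1<u_j<10\}$, and this set contains points where $\det F'<0$.*

**Proof.** Translate the nodes to $\{-17,\dots,17\}^2$. Put

$$a_k=-5759,\ \ 2340,\ \ -600,\ \ -300\qquad\text{for }|k|^2=0,\ 1,\ 2,\ 4,$$

respectively, and $a_k=0$ otherwise. Then $f_a(x,t)$ has the sign of

$$E(x,t)=\sum_ka_k(|x-k|^2+t^2)^{-3/2}.$$

By Lemma 2.4(a), it suffices to show at every node that $E(x,10)>0$, and that $E(x,1)<0$ or $E(x,6)<0$.

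Put $r^2=|x|^2+t^2$ and $q=t^2/r^2$. Let $G_n$ be the Gegenbauer polynomial of index $3/2$, which is the derivative of the Legendre polynomial of degree $n+1$ [17]. For $r>2$,

$$(|x-k|^2+t^2)^{-3/2}=\sum_{n\ge0}G_n(z_k)\,|k|^nr^{-n-3},\qquad z_k=\frac{x\cdot k}{r|k|},\quad z_k^2\le1-q.$$

On summing over $k$, the odd terms cancel. Since $\sum a_k=1$, we obtain

$$r^3E=1-\frac{60(9-15q)}{r^2}-\frac{300(225-1050q+945q^2)}{r^4}-\sum_{n\ge4,\ n\text{ even}}\frac{W_n\overline G_n}{r^n}. \tag{5.1}$$

Here each $\overline G_n$ is a convex combination of the values $G_n(z_k)$, and

$$W_4=240,\qquad W_n=1200\cdot2^n+2400\cdot2^{n/2}-9360\quad(n\ge6).$$

For $n=4$, the total weight on each axis direction is $-2460$ and on each diagonal direction $-2400$. The common part $-2400$ gives the third term of (5.1), and the rest gives $W_4$. We note that $W_6=86640$ and that $W_n\le1350\cdot2^n$ for $n\ge8$.

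*Depth $t=10$.* Here $r^{-2}=q/100$. Bernstein's inequality gives $|G_n(z_k)|\le(n+1)/\sqrt q$. So the series in (5.1) is at most $0.12q^{3/2}+0.64q^{5/2}$ in modulus. The other terms add up to

$$(1-3.6q)^2(1-q)\big(1+\tfrac{35}{16}q\big)+0.6125q+0.0275q^2+0.36q^3 .$$

Since $0<q\le1$ and $0.49q+0.36q^3\ge0.84q^2$, we get $E(x,10)>0$.

*Depth $t=1$, with $|x|^2\ge25$.* Here $r^{-2}=q\in[\frac1{579},\frac1{26}]$. On $[-1,1]$ we have

$$G_4=\tfrac18(315z^4-210z^2+15)\ge-2.5,$$
$$G_6=\tfrac1{16}(3003z^6-3465z^4+945z^2-35)\ge-4.2,$$

and $|G_n|\le\binom{n+2}2$. The terms with $n\ge8$ contribute at most $1350\cdot45\,(4q)^4/(1-6q)$. Therefore

$$r^3E\le1-540q-q^2\big(66000-6.8\cdot10^5q-2.1\cdot10^7q^2\big).$$

The bracket is positive for $q\le\frac1{26}$, which settles the case $q\ge\frac1{540}$. For $q<\frac1{540}$ the bracket exceeds $64000$, and

$$r^3E\le1-\frac{540}{579}-\frac{64000}{579^2}<0.$$

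*Nodes with $|x|^2<25$.* Up to symmetry there are thirteen such nodes. Table 1 gives a negative value of the thirteen-term sum $E$ for each of them. □

**Table 1.** Values of $E(x,t)$ at the nodes with $|x|^2<25$, rounded.

| $x$ | $t$ | $E$ | $x$ | $t$ | $E$ |
|---|---|---|---|---|---|
| (0,0) | 6 | −0.0625 | (3,1) | 1 | −11.73 |
| (1,0) | 6 | −0.0417 | (3,2) | 1 | −5.21 |
| (1,1) | 6 | −0.0257 | (3,3) | 1 | −2.10 |
| (2,0) | 6 | −0.0027 | (4,0) | 1 | −5.08 |
| (2,1) | 1 | −0.93 | (4,1) | 1 | −3.38 |
| (2,2) | 1 | −21.03 | (4,2) | 1 | −1.62 |
| (3,0) | 1 | −28.30 | | | |

## 6. Conclusion

For a flat initial guess with $H\le L$ and large $H/h$, the collocation system used in [1] is injective on a neighbourhood of size $H\exp(-\Theta(H/h))$ and on no larger one. On a fixed square, the exponentially small radius supplied by the range invariance theory is thus of the right form, and no other method can remove this restriction. For the periodic system the radius is of order $h$.

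These results do not contradict the theorems of [1]. They concern the collocation system, not the projection scheme with continuous data. We do not claim that the profiles with equal data are smooth or far apart in the $L^2$ norm, nor that the test surface of [1] is one of them. The exact constant in the exponent remains open.
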